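# Achieving Exact Instance-Optimality among Adversarially Robust Linear Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust linear bandit algorithms of Lee et al. (2021) are built on a feedback loop: estimated gaps determine an exploration design, and the design determines the noise in the next estimates. We ask what the best such loop is, and whether any algorithm can beat it. Let $b(\mathcal X,\theta)$ be the least cost, per unit of logarithmic time, of buying enough precision to keep a Brownian motion with drift $\theta$ inside the cone where the best arm stays best. In the limit of small gaps, we prove that every anytime algorithm with sublinear adversarial regret has stochastic regret at least $b(\mathcal X,\theta)\log T$. A single algorithm attains this bound, including its leading constant, together with $\mathcal O(\sqrt{dT\log|\mathcal X|})$ adversarial regret. On every instance, $b$ is within a factor $\mathcal O(\log d)$ of the value of a Gaussian-width design problem. Its ratio to the classical constant $c(\mathcal X,\theta)$ ranges from $1$ to $(\frac14+o(1))d$.

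## 1 Introduction

We study linear bandits with a finite action set $\mathcal X\subset\mathbb R^d$. When the loss vector is a fixed $\theta$, the optimal regret grows like $c(\mathcal X,\theta)\log T$, where $c(\mathcal X,\theta)$ is the cost of the cheapest design that rules out every suboptimal arm (Lattimore and Szepesvári, 2017). Algorithms designed for this setting alone need not survive an adversary.

Lee et al. (2021) showed that the same design problem can drive a robust algorithm. Their routine OP takes estimated gaps and returns a sampling distribution, which in turn sets the variance of the next estimates. They obtain stochastic regret of order $c(\mathcal X,\theta)\log T\log(T|\mathcal X|/\delta)$ with probability $1-\delta$. For expected regret, the best published bound is $\mathcal O(c(\mathcal X,\theta)\log|\mathcal X|\log T)$, due to Zhao and Tan (2026).

OP, however, comes from a lower bound for algorithms that need not be robust. It treats its input as the truth and ignores the fact that its output perturbs its next input. What is the best rule for choosing a design once this loop is taken into account? Can a robust algorithm of some other kind do better? We answer both questions exactly in the limit of small gaps.

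- In Section 4, we define a closed-loop design problem with value $b(\mathcal X,\theta)$. We prove that $b(\mathcal X,\theta)\log T$ is a lower bound for every anytime algorithm with $o(T)$ adversarial regret (Theorem 1).

- In Section 5, we give an algorithm that matches this bound with the same leading constant and has $\mathcal O(\sqrt{dT\log|\mathcal X|})$ adversarial regret (Theorem 4).

- We also determine the size of $b$ (Theorem 3). A finite-dimensional design problem gives it up to a factor $\mathcal O(\log d)$ on every instance. On the hypercube with positive losses, $b=c$, whereas the bound of Zhao and Tan (2026) is of order $dc$. The largest possible ratio $b/c$ is $d/4+\mathcal O(\sqrt d)$.

The two bounds meet for a simple reason. A learner may safely keep playing one arm for as long as that arm leads according to unbiased loss estimates. Conversely, every robust algorithm has nearly unbiased gap estimates hidden in it, and their running sums stay nonnegative up to a sublinear allowance. In both directions, stochastic regret is the cost of keeping a noisy estimate inside a cone.

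## 2 Related Work

**Instance Optimality.** The constant $c(\mathcal X,\theta)$ is the linear case of the program of Graves and Lai (1997). The Gaussian-width problem in Theorem 3 is essentially the one that Wagenmaker et al. (2021) use to obtain finite-time bounds in the stochastic setting. Here it controls the coefficient of $\log T$.

**Best-of-Both-Worlds.** Bubeck and Slivkins (2012) introduced the problem. We use the idea of Auer and Chiang (2016) that accumulated negative regret can pay for the late detection of an adversary. For multi-armed bandits, Zimmert and Seldin (2021) come within a factor of two of the stochastic lower bound, in the same small-gap limit that we use. For linear bandits, Dann et al. (2023) and Ito and Takemura (2023) obtain regret $\mathrm{poly}(d)\log T/\Delta_{\min}$. Lee et al. (2021) prove that high-probability robustness forces $\log^2T$ regret, so we work with expectations. Our two-phase structure follows theirs.

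**Value Functions and Diffusion Limits.** Lemma 2 reads estimators off the value function of a game. This is in the spirit of Rakhlin et al. (2012) and Lattimore and György (2021). Diffusion limits of bandits have been studied for gaps of order $T^{-1/2}$ (Kuang and Wager, 2024), where no $\log T$ term arises. From stochastic control we borrow smooth subsolutions (Fleming and Vermes, 1989) and their construction by mollifying a discrete value function (Krylov, 1999).

## 3 Preliminaries

The set $\mathcal X$ spans $\mathbb R^d$ and has at least two arms. Write $\|u\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle x,u\rangle|$. In round $t$, the environment picks $\ell_t$ with $\|\ell_t\|_{\mathcal X}\le1$. The learner picks $x_t$ and observes $y_t\in\{-1,1\}$ with conditional mean $\langle x_t,\ell_t\rangle$. Any observation in $[-1,1]$ can be randomly rounded to this form, so our upper bound covers all such noise.

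In the **adversarial setting**, $\ell_t$ may depend on all earlier actions and observations. We define
$$\mathrm{Reg}_{\rm adv}(T)=\sup_{\text{adversary}}\ \max_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^T\langle x_t-x,\ell_t\rangle .$$
An algorithm is **robust** if it does not depend on $T$ and $\mathrm{Reg}_{\rm adv}(T)=o(T)$.

In the **stochastic setting**, $\ell_t=\theta$ and the optimal arm $x^*$ is unique. Put $z_x=x-x^*$ and $\Delta_x=\langle z_x,\theta\rangle$, and let $\Delta_{\min}$ be the smallest positive gap. The regret is $\mathrm{Reg}(T;\theta)=\mathbb E\sum_{t\le T}\Delta_{x_t}$.

A **design** is a vector $N\in[0,\infty)^{\mathcal X}$ for which $H(N)=\sum_xN_xxx^\top$ is invertible. With $\mathrm{cost}(N)=\sum_xN_x\Delta_x$, the classical constant is
$$c(\mathcal X,\theta)=\inf\big\{\mathrm{cost}(N):\ \|z_x\|^2_{H(N)^{-1}}\le\Delta_x^2/2\ \text{ for all }x\ne x^*\big\}.\tag{1}$$
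Writing $x$ in place of $z_x$, as Lee et al. (2021) do, gives the same value because $x^*$ is free to sample. This constant is exact for Gaussian noise of variance one. Binary feedback has variance close to one when the means are small. We therefore state exact constants for the instances $\epsilon\theta$, letting $T\to\infty$ first and then $\epsilon\to0$.

**Notations.** Let $k=|\mathcal X|-1$. The matrix $Z\in\mathbb R^{k\times d}$ has rows $z_x$ for $x\ne x^*$, and $\Delta=Z\theta$. The cone on which $x^*$ is optimal is $\mathcal K=\{L:ZL\ge0\}$. We measure estimation errors by
$$g(u)=\max\Big\{0,\ \max_{x\ne x^*}\frac{-\langle z_x,u\rangle}{\Delta_x}\Big\}.$$
This function is convex and positively homogeneous. For $s\ge0$, we have $s\theta+u\in\mathcal K$ if and only if $g(u)\le s$. Finally, $\zeta$ is a standard Gaussian vector, $a_-=\max(-a,0)$, and $\mathbb E_{t-1}$ conditions on the actions and observations before round $t$.

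## 4 A Closed-Loop Design Problem

Suppose that arm $x$ is sampled at rate $N_{t,x}$ at time $t$. The usual unbiased estimate of the cumulative loss vector then has drift $\theta$ and covariance rate about $H(N_t)^{-1}$. This suggests the following problem.

**Definition 1.** A *control* on $[0,n]$ is a progressively measurable process of designs $N_t$ on a filtered space carrying a Brownian motion $B$. We require $\int_0^n\|H(N_t)^{-1}\|dt<\infty$ almost surely and $\mathbb E\int_0^n\sum_xN_{t,x}dt<\infty$. Its *error* is
$$U_t=\int_0^tH(N_s)^{-1/2}dB_s,$$
and its *cost* is $\mathbb E\int_0^n\mathrm{cost}(N_t)dt$. It is *safe* if, almost surely, $(1+t)\theta+U_t\in\mathcal K$ for all $t\le n$. Let $v(n)$ be the infimum of the costs of safe controls, and set
$$b(\mathcal X,\theta)=\lim_{n\to\infty}\frac{v(n)}{\log n}.$$

The proofs below show that this limit exists and is finite. Like $c$, it satisfies $b(\mathcal X,\epsilon\theta)=b(\mathcal X,\theta)/\epsilon$.

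**Theorem 1.** For every $\theta$ and $\eta>0$ there is $\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0)$, every robust algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T;\epsilon\theta)}{\log T}\ge\frac{b(\mathcal X,\theta)-\eta}{\epsilon}.$$

The theorem assumes nothing about how the algorithm works. Lee et al. (2021, Assumption 1) require their adversarial black box to output loss estimators. The next lemma shows that estimators of a weaker kind always exist. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_{\mathcal X}$.

**Lemma 2.** Run any algorithm for $T$ rounds on a stochastic instance with $\|\theta\|_{\mathcal X}\le\frac12$, and let $\sigma_t=y_t/(1+y_t\langle x_t,\theta\rangle)$. For each arm $x$ there are martingale differences $D_{t,x}$ such that
$$\mathrm{Reg}_{\rm adv}(T)+\sum_{s\le t}(\Delta_x+D_{s,x})\ge0\quad\text{for all }t\le T,\tag{2}$$
$$\mathbb E\sum_{t\le T}\big\|\mathbb E_{t-1}[D_{t,x}\sigma_tx_t]-(x-\mathbb E_{t-1}x_t)\big\|_*\le2\,\mathrm{Reg}_{\rm adv}(T)+2T\Delta_x.\tag{3}$$

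If the loss vector in round $t$ were $\theta+u$, the conditional mean of $D_{t,x}$ would be $\langle\mathbb E_{t-1}[D_{t,x}\sigma_tx_t],u\rangle$. When gaps are small and $x^*$ is played most of the time, (3) therefore says that $\Delta_x+D_{t,x}$ is a nearly unbiased estimate of the gap of $x$.

These estimates can have large jumps, and they need not come from a common estimate of the loss vector. Neither freedom helps the learner, because the value function of the control problem is convex on the whole space $\mathbb R^k$ of gap vectors. Appendices A and C give the proofs.

To describe the size of $b$, define
$$\gamma(\mathcal X,\theta)=\inf\big\{\mathrm{cost}(N):\ \mathbb E\,g(H(N)^{-1/2}\zeta)\le1\big\}.$$

**Theorem 3.** The following hold with universal constants.

1. If every $z_x$ is a nonnegative combination of $\{z_{x'}:x'\in S\}$, where $S\subseteq\mathcal X\setminus\{x^*\}$, then $c\le b\le\sum_{x\in S}2/\Delta_x$.
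2. On every instance, $\Omega(\gamma/\log 2d)\le b\le\mathcal O(\gamma)$.
3. On every instance, $b\le(d/4+\mathcal O(\sqrt d))\,c$. For each $d\ge5$ there is an instance with all positive gaps equal to one, $c\le2d$, and $b\ge d^2/2-2d$.

Part 1 gives $b=c$ for multi-armed bandits. It also gives $b=c$ for $\mathcal X=\{0,1\}^d$ with positive $\theta$. Indeed, take $S$ to be the standard basis. Then (1) forces $H(N)_{ii}\ge2/\theta_i^2$, and $\mathrm{cost}(N)=\sum_i\theta_iH(N)_{ii}$.

Part 2 and the Gaussian maximal inequality give $b=\mathcal O(c\log|\mathcal X|)$. Part 3 shows that no robust algorithm has regret $\mathcal O(c\log T)$ with a universal constant. Theorem 3 is proved in Appendix D.

## 5 An Optimal Robust Algorithm

**Theorem 4.** Algorithm 1 depends only on $\mathcal X$ and satisfies $\mathrm{Reg}_{\rm adv}(T)=\mathcal O(\sqrt{dT\log|\mathcal X|})$ for all $T$. For every $\theta$ and $\eta>0$, and all sufficiently small $\epsilon>0$, it also satisfies
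$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T;\epsilon\theta)}{\log T}\le\frac{b(\mathcal X,\theta)+\eta}{\epsilon}.$$

### 5.1 The algorithm

The algorithm runs in epochs, indexed by a power of two $w$.

Phase 1 runs Exp2 (Bubeck et al., 2012) for $t_0=w^{16}$ rounds with learning rate $\kappa=\sqrt{\log|\mathcal X|/(dt_0)}$. It samples from $p_t=(1-d\kappa)p'_t+d\kappa p^\circ$ and uses the estimate $\widehat\ell_t=H(p_t)^{-1}x_ty_t$. Here $p_t'$ is the exponential-weights distribution, and $p^\circ$ is a distribution with $\max_x\|x\|^2_{H(p^\circ)^{-1}}\le d$, which exists by the theorem of Kiefer and Wolfowitz (1960). Let $\widehat\theta$ be the average of these estimates. Let $\widehat x$, $\widehat\Delta_x$ and $\widehat{\mathcal K}$ be its best arm, gaps and optimality cone.

In each round of Phase 2, the learner picks a design $q_t$ of total mass at most one. It *probes* arm $x$ with probability $q_{t,x}$, and plays $\widehat x$ if it makes no probe. The estimate
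$$\widehat\ell_t=\widehat\theta+\mathbb 1\{\text{probe}\}\,H(q_t)^{-1}x_t\big(y_t-\langle x_t,\widehat\theta\rangle\big)$$
has conditional mean $\ell_t$.

Phase 2 consists of trials, each of which risks part of the estimated lead of $\widehat x$ in order to multiply it. A **trial** with *stake* $\tau$ and *gain* $a\in\{1,\dots,w\}$ is a rule that chooses $q_t$, and a bounded stopping time, from the record of its own probes. With sums running over the trial, it must satisfy, for every possible record,
$$\tau\widehat\theta+\sum_{s\le t}\widehat\ell_s\in\widehat{\mathcal K}\ \text{ after every round }t,\qquad\sum_t\sum_xq_{t,x}\le w.\tag{4}$$
It *succeeds* if it lasts at least $2^a\tau$ rounds and ends with $\sum_t\widehat\ell_t-2^{a+1}\tau\widehat\theta\in\widehat{\mathcal K}$.

The closed-loop counterpart of OP is as follows.

> **LOOP$(\widehat\theta,\tau,w)$.** Evaluate each trial with stake $\tau$ on the stochastic instance $\widehat\theta$, and let $f$ be its failure probability. Among trials with $f\le2^{-8}$, return one for which
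> $$\frac{\mathbb E\sum_t\sum_xq_{t,x}\widehat\Delta_x}{a(1-f)-f}$$
> is within $1$ of the infimum.

> **Algorithm 1.** Let $w$ be the least power of two with $w^{16}\ge4d\log|\mathcal X|$. Repeat:
>
> 1. Run Phase 1 afresh for $t_0=w^{16}$ rounds.
> 2. If $\|\widehat\theta\|_{\mathcal X}>1$ or $\min_{x\ne\widehat x}\widehat\Delta_x<w^{-1/4}$, go to step 4. Otherwise set $\tau=t_0/2$ and $i=0$.
> 3. (Phase 2.) While $\tau\ge2^{i/2}\sqrt{t_0}$ and LOOP$(\widehat\theta,\tau,w)$ is feasible, run the trial it returns. Replace $\tau$ by $2^a\tau$ after a success and by $\tau/2$ after a failure, and increase $i$ by one.
> 4. Double $w$.

The denominator in LOOP is the expected increase of $\log_2\tau$. We make no claim about computational efficiency.

### 5.2 Analysis for the Adversarial Setting

**Lemma 5.** For every adversary, arm $x$ and horizon $T$,
$$\mathbb E\sum_{t\le T}\langle x_t-x,\ell_t\rangle\le\mathbb E\sum_{\text{epochs begun by }T}5\sqrt{dt_0\log|\mathcal X|}\ +\ \mathbb E\sum_{t\le T\text{ in Phase 2}}\langle x_t-\widehat x,\ell_t\rangle.\tag{5}$$
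Moreover, each epoch begins at most $2\log_2T+1$ trials by time $T$.

*Proof.* Let $\widehat L$ be the running sum of estimates in an epoch. We claim that $\widehat L-2\tau\widehat\theta\in\widehat{\mathcal K}$ at the start of each trial. This holds initially because $\widehat L=t_0\widehat\theta$. By (4), $\widehat L-\tau\widehat\theta\in\widehat{\mathcal K}$ throughout the trial, which gives the claim after a failure. After a success it follows from the definition of success. In particular, $\widehat x$ minimizes $\langle\cdot,\widehat L\rangle$ throughout Phase 2.

Condition on the start of the epoch and truncate it at $T$. Let $\widehat L_1$ be the sum of the Phase 1 estimates, and let $\widehat x$ be its best arm even if that phase is cut short. By unbiasedness, the expected regret of the epoch equals
$$\mathbb E\Big[\sum_{\text{Phase 1}}\langle x_t,\ell_t\rangle-\langle\widehat x,\widehat L_1\rangle\Big]+\mathbb E\langle\widehat x-x,\widehat L\rangle+\mathbb E\sum_{\text{Phase 2}}\langle x_t-\widehat x,\ell_t\rangle .$$
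The middle term is nonpositive. In Phase 1 we have $|\langle x',\widehat\ell_t\rangle|\le1/\kappa$ for every arm $x'$, and $\mathbb E\sum_{x'}p'_{t,x'}\langle x',\widehat\ell_t\rangle^2\le2d$. The exponential-weights inequality thus bounds the first term by
$$\frac{\log|\mathcal X|}{\kappa}+2d\kappa t_0+2d\kappa t_0=5\sqrt{dt_0\log|\mathcal X|},$$
where the last summand pays for mixing with $p^\circ$.

Finally, the stake never exceeds the time elapsed. A trial with index $i$ can therefore begin by time $T$ only if $2^{i/2}\le T$. ∎

The adversarial bound in Theorem 4 is trivial for $T\le d\log|\mathcal X|$. For larger $T$, every epoch begun has $t_0=\mathcal O(T)$, so the first sum in (5) is $\mathcal O(\sqrt{dT\log|\mathcal X|})$. Each trial makes at most $w$ probes in expectation, so the second sum is $\mathcal O(T^{1/16}\log 2T)$.

### 5.3 Analysis for the Stochastic Setting

The main step is to turn a good control into a good trial.

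**Lemma 6.** Fix $\theta$ and $\eta>0$, and let $\epsilon$ be sufficiently small. Suppose that $\|\widehat\theta-\epsilon\theta\|_{\mathcal X}\le\epsilon^2$ and that $\tau,w\ge\epsilon^{-3}$ are powers of two. Then LOOP$(\widehat\theta,\tau,w)$ is feasible, and its infimum is at most $\rho=(b(\mathcal X,\theta)+\eta)(\log2)/\epsilon$.

Once $\widehat\theta$ is accurate, $\log_2\tau$ behaves like a random walk with positive drift. The epoch is then unlikely ever to end, and the learner pays about $\rho$ for each unit that the walk gains. By time $T$ it has gained at most about $\log_2T$ units. Appendix B contains the full proof.

## 6 Conclusion

For small gaps, the instance-optimal constant of robust linear bandits is the value of a control problem, and a loop between least-squares estimates and exploration designs attains it.

Several questions remain. Our exact constant is asymptotic, and we give no rate for either limit. The lower bound uses an adversary that sees past observations and a learner that does not know the horizon. We also have not carried the exact constant over to the corrupted setting of Lee et al. (2021).

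## A Auxiliary Lemmas for the Control Problem

Write $b_-$ and $b_+$ for the lower and upper limits of $v(n)/\log n$. Since $v$ is nondecreasing, these may be taken along integers. We prove Theorem 4 with $b_-$ and Theorem 1 with $b_+$. Applying both to Algorithm 1 then gives $b_-=b_+$.

We use two rescalings by a factor $a>0$:

- Replacing $N_t$ by $N_{t/a}/a$ turns $U_t$ into $aU_{t/a}$ and preserves the cost.
- Replacing $N_t$ by $a^2N_t$ turns $U_t$ into $U_t/a$ and multiplies the cost by $a^2$.

**Lemma 7.** If $\mathbb E\,g(H(N)^{-1/2}\zeta)\le1$, there is a control on $[0,1]$ with $g(U_t)\le1$ throughout and cost $\mathcal O(\mathrm{cost}(N))$. Consequently, $v(n)=\mathcal O(\gamma\log(n+2))$.

*Proof.* In stage $j=1,2,\dots$, use $16^jN$ until the increment of $U$ within the stage has $g$-value $2^{-j}$. By Doob's inequality, the stage ends within unit time with conditional probability at most $4^{-j}/2^{-j}=2^{-j}$. Stage $j$ is therefore reached with probability at most $2^{-j(j-1)/2}$, and $\sum_j16^j2^{-j(j-1)/2}<\infty$. Subadditivity gives $g(U_t)\le\sum_j2^{-j}=1$.

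For the second claim, use a rescaled copy on each interval $[2^i-1,2^{i+1}-1]$, $i\ge0$. At four times the cost, its increment has $g$-value at most $2^{i-1}$. On that interval we then have $g(U_t)\le2^i\le1+t$. ∎

For a positive semidefinite $k\times k$ matrix $Q$, put
$$\Phi(Q)=\inf_N\Big\{\mathrm{cost}(N)+\tfrac12\mathrm{tr}\big(QZH(N)^{-1}Z^\top\big)\Big\}.$$
This function is nonnegative, monotone, and bounded on bounded sets. Call $(s,m)\in[0,n]\times\mathbb R^k$ *feasible* if $(1+s)\Delta+m\ge0$.

**Definition 2.** A *certificate* is a function $F(s,m)$ that interpolates linearly in $s$ between finitely many convex functions on $\mathbb R^k$, each with bounded continuous derivatives of orders one to three. It must be bounded on the feasible set and satisfy $F(n,\cdot)=0$. At feasible points other than the interpolation times, it must also satisfy
$$\partial_sF+\Phi(\nabla_m^2F)\ge0.$$
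Let $\underline v(n)$ be the supremum of $F(0,0)$ over certificates.

A control is *simple* if, for some negative power of two $h$, it has $N_t=\nu_j(U_{jh})$ on $[jh,(j+1)h)$. Here each $\nu_j:\mathbb R^d\to(0,\infty)^{\mathcal X}$ is constant on each of finitely many disjoint cubes and on the complement of their union.

**Lemma 8.** Let $n\ge2$ be an integer.

1. We have $\underline v(n)\le v(n)$.
2. For each $\eta\in(0,1)$, some simple control has cost at most $\underline v(n)+\eta$ and satisfies
$$\mathbb P\big(g(U_t)<t+4\text{ for all }t\le n-1\big)\ge1-\eta.$$
3. We have $v((n-1)/5)\le\underline v(n)$.

*Proof of part 1.* For a safe control and a certificate, Itô's formula shows that $F(t,ZU_t)+\int_0^t\mathrm{cost}(N_s)ds$ is a local submartingale. The first term is bounded and the second is increasing and integrable. Hence $F(0,0)$ is at most the cost of the control.

*Proof of part 2.* Choose $\lambda=nk(v(n)+1)/(\eta\Delta_{\min})$ and define the penalty
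$$\pi(s,m)=\lambda\sum_{x\neq x^*}\big((1+s)\Delta_x+m_x\big)_-.$$
We will choose small $\alpha,r>0$ and then a small $h$. Set $V_{n/h}=0$ and
$$V_j(m)=h\pi(jh,m)+\inf_{N\ge\alpha\mathbf 1}\Big\{h\,\mathrm{cost}(N)+\mathbb E\,V_{j+1}\big(m+\sqrt h\,ZH(N)^{-1/2}\zeta\big)\Big\}.\tag{6}$$
Each $V_j$ is $\lambda n\sqrt k$-Lipschitz. In this proof, constants in $\mathcal O(\cdot)$ may depend on every fixed parameter other than $h$. Using a constant design shows that $0\le V_j(m)\le\mathcal O(1+\sum_x(m_x)_-)$.

*Step 1: each $V_j$ is convex.* It suffices to show that $\mathbb E\,V(m+\sqrt hZH^{-1/2}\zeta)$ is jointly convex in $(m,H)$ whenever $V$ is convex and Lipschitz.

Given $H_1,H_2\succ0$, write $H_i^{-1}=PD_i^{-1}P^\top$ with $P$ invertible and $D_i$ diagonal. The inverse of their average is $PD^{-1}P^\top$, where $D=(D_1+D_2)/2$. Entrywise,
$$D^{-1/2}\le\tfrac12\big(D_1^{-1/2}+D_2^{-1/2}\big).$$
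Enlarging a Gaussian covariance increases the expectation of a convex function. Combining this fact with the convexity of $V$ gives
$$\mathbb E\,V\Big(\frac{m_1+m_2}2+\sqrt hZPD^{-1/2}\zeta\Big)\le\frac12\sum_{i=1}^2\mathbb E\,V\big(m_i+\sqrt hZPD_i^{-1/2}\zeta\big).$$
Midpoint convexity and continuity prove the claim.

*Step 2: a certificate.* Let $F_j(m)=\mathbb E\,V_j(m+r\zeta')$, with $\zeta'$ standard Gaussian in $\mathbb R^k$. These functions are convex, and their derivatives of orders one to three are $\mathcal O(1)$.

By (6), $V_j-V_{j+1}$ is the sum of an $\mathcal O(h)$-Lipschitz function and a function bounded by $\mathcal O(\sqrt h)$. Hence $\|\nabla^2F_j-\nabla^2F_{j+1}\|=\mathcal O(\sqrt h)$.

Fix $N\ge\alpha\mathbf 1$ in (6), average over $\zeta'$, and apply Taylor's theorem. Uniformly in $m$ and $N$, we get
$$\frac{F_{j+1}-F_j}h+\mathrm{cost}(N)+\tfrac12\mathrm{tr}\big(\nabla^2F_{j+1}\,ZH(N)^{-1}Z^\top\big)\ge-\mathbb E\,\pi(jh,m+r\zeta')-\mathcal O(\sqrt h).$$
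If $(s,m)$ is feasible and $s\in[jh,(j+1)h]$, the expectation on the right is at most $\lambda kr+\mathcal O(h)$. An arbitrary design $N$ can be replaced by $N+\alpha\mathbf 1$, which adds $\alpha\,\mathrm{cost}(\mathbf 1)$ to the cost and does not increase the trace.

The linear interpolation $\widetilde F$ of the $F_j$ therefore satisfies $\partial_s\widetilde F+\Phi(\nabla^2\widetilde F)\ge-\delta$ at feasible points, where
$$\delta=\alpha\,\mathrm{cost}(\mathbf 1)+\lambda kr+\mathcal O(\sqrt h).$$
Choose the parameters so that $n\delta\le\eta/2$. Then $\widetilde F-\delta(n-s)$ is a certificate. By Jensen's inequality, $V_0(0)\le F_0(0)\le\underline v(n)+\eta/2$.

*Step 3: a simple control.* The expression minimized in (6) is Lipschitz in $m$, uniformly in $N$. Divide a large cube in $\mathbb R^d$ into small cubes. On the small cube with center $u$, let $\nu_j$ be a near-minimizer at $m=Zu$.

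Outside the large cube use $N=\mathbf 1$, whose excess over the infimum is uniformly bounded. All covariance rates are bounded by $H(\alpha\mathbf 1)^{-1}$, so this case has arbitrarily small probability when the cube is large. We thus obtain a simple control with
$$\mathbb E\sum_{j<n/h}h\big(\mathrm{cost}(N_{jh})+\pi(jh,ZU_{jh})\big)\le\underline v(n)+\eta\le v(n)+1.$$

For each $x\ne x^*$ and $i\in\{1,\dots,n-1\}$, some grid time $s\in[i,i+1)$ therefore satisfies
$$\mathbb E\big((1+s)\Delta_x+\langle z_x,U_s\rangle\big)_-\le(v(n)+1)/\lambda.$$
The process $((1+s)\Delta_x+\langle z_x,U_t\rangle)_-$ is a submartingale in $t$. By Doob's inequality, except with probability $\eta/(nk)$,
$$\langle z_x,U_t\rangle>-(2+s)\Delta_x\ge-(t+4)\Delta_x\quad\text{for all }t\in[i-1,i].$$
A union bound proves part 2.

*Proof of part 3.* Run the control from part 2 until $g(U_t)=t+4$. If that happens, switch to a rescaled control from Lemma 7 that keeps the $g$-value of the further increment at most one for time $n$. Its cost is finite and independent of $\eta$.

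The combined control has $g(U_t)\le t+5$ on $[0,n-1]$. Rescale time by $1/5$ and let $\eta\to0$. ∎

## B Analysis of Algorithm 1

**Proof of Lemma 6.** Fix $\delta\in(0,2^{-9}]$ and an integer $n\ge128/\delta$. Lemma 8 gives a simple control $(\nu_j)$ with step $h$, cost at most $v(n)+1$, and exceptional probability at most $\delta$.

Put $\tau'=\tau/8$ and $\epsilon'=(1-\delta)\epsilon$. For $s\le n-1$, define
$$\widehat U_s=\frac1{\epsilon'\tau'}\sum_{t\le s\tau'}(\widehat\ell_t-\widehat\theta).$$
Split the trial into segments of $h\tau'$ rounds, which is an integer for small $\epsilon$. In segment $j$ use
$$q_t=\frac{\nu_j(\widehat U_{jh})}{\epsilon'^2\tau'}.$$
Stop after $(n-1)\tau'$ rounds, or earlier if $g(\widehat U_s)\ge s+4$. This trial is defined using $\theta$, which is harmless because LOOP ranges over all trials.

*The constraints.* With $\delta$, $n$ and the control fixed, each $q_t$ has mass $\mathcal O(\epsilon)$, and the total mass is $\mathcal O(\epsilon^{-2})\le w$. A probe changes $\widehat U$ by
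$$\epsilon'H(\nu_j)^{-1}x_t\big(y_t-\langle x_t,\widehat\theta\rangle\big)=\mathcal O(\epsilon).$$
For small $\epsilon$, it follows that $g(\widehat U_s)\le s+5$ on every record. Also $\widehat x=x^*$ and $\epsilon'\Delta_x\le(1-\delta/2)\widehat\Delta_x$. After $s\tau'$ rounds we therefore have
$$\Big\langle z_x,\sum_t\widehat\ell_t\Big\rangle\ge\tau'\big(s\widehat\Delta_x-(s+5)\epsilon'\Delta_x\big)\ge\tau'(\delta s/2-5)\widehat\Delta_x.$$
This proves (4). It also shows that a trial that is not stopped early succeeds with gain $a=\lfloor\log_2(\delta n/64)\rfloor$. For small $\epsilon$, this gain lies in $\{1,\dots,w\}$.

*The objective.* Ignore early stopping and work under $\widehat\theta$. Given the start of a segment, its increments are independent and identically distributed. They have mean zero, size $\mathcal O(\epsilon)$, and covariance $(H(\nu_j)^{-1}+\mathcal O(\epsilon^2))/\tau'$.

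Take any admissible sequence of parameters with $\epsilon\to0$. The Lindeberg form of Donsker's theorem applies on each segment, for each of its finitely many possible designs. For $j\ge1$, the vector $U_{jh}$ has a density and so almost surely avoids the discontinuities of $\nu_j$. Induction over the segments shows that $\widehat U$ and its designs converge jointly in law to those of the simple control.

Consequently, $f\le2\delta$ for small $\epsilon$. Early stopping only lowers the numerator of the objective, so the objective is at most
$$\frac{(1+o(1))(v(n)+1)}{\epsilon(1-\delta)^2\big(a(1-2\delta)-2\delta\big)}.$$
Take $\delta$ small, and then take $n$ large along a sequence with $v(n)/\log n\to b_-$. Since $a\sim\log_2n$, the lemma follows with $b_-$. ∎

**Proof of Theorem 4, stochastic setting.** Call an epoch *accurate* if $\|\widehat\theta-\epsilon\theta\|_{\mathcal X}\le w^{-3}$. In Phase 1, both the magnitude and the conditional second moment of $\langle x,\widehat\ell_t\rangle$ are at most $1/\kappa$. By Freedman's inequality, the conditional probability of an inaccurate epoch is at most
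$$\delta_w=2|\mathcal X|\exp\big(-\tfrac14w^2\sqrt{\log|\mathcal X|/d}\big).$$
Inaccurate epochs thus contribute at most $\sum_w2w\delta_w(2\log_2T+1)$ to the last term of (5). The coefficient of $\log T$ here is finite and depends only on $\mathcal X$.

Call an epoch *good* if it is accurate and enters Phase 2. The entry test then gives $\widehat x=x^*$ and $\epsilon\Delta_{\min}\ge w^{-1/4}/2$. For small $\epsilon$ this implies $w\ge\epsilon^{-3}$. Every stake used is at least $w^8$, so Lemma 6 applies throughout a good epoch.

*The cost of a good epoch.* Couple a trial under $\epsilon\theta$ with the same trial under $\widehat\theta$. Each probe separates the two records with probability at most $w^{-3}/2$. By (4), the records differ with probability at most $w^{-2}/2$.

The numerator and denominator of LOOP are expectations of quantities of size $\mathcal O(w)$. The true expected regret of the trial, and the true expected increase of $\log_2\tau$, therefore differ from them by $\mathcal O(1/w)$. The denominator is at least $0.99$. Hence the expected regret is at most $\rho'$ times the expected increase of $\log_2\tau$, where
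$$\rho'=(\rho+1)(1+\mathcal O(\epsilon^3)).$$

Sum over the boundedly many trials begun by time $T$, allowing the last one to finish. The final stake is at most $2^wT$. A good epoch thus contributes at most $\rho'(\log_2T+w)$ in conditional expectation.

*The number of epochs.* In a good epoch, each trial fails with probability at most $2^{-7}$. The quantity $(2^{i/2}/\tau)^4$ is multiplied by at most $1/4$ after a success and by $64$ after a failure. It is therefore a supermartingale. It starts at $16t_0^{-4}$, and the epoch ends only if it exceeds $t_0^{-2}$.

So a good epoch ends with probability at most $16w^{-32}$. The expected number of good epochs is therefore at most $(1-16\epsilon^{96})^{-1}$.

For fixed $\epsilon$ and large $w$, every accurate epoch is good. Epoch $2w$ is then reached with probability at most $\delta_w+16w^{-32}$. It follows that the first term of (5) is bounded independently of $T$, as is the expected sum of the terms $\rho'w$.

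Collecting these bounds gives, as $\epsilon\to0$,
$$\epsilon\limsup_{T\to\infty}\frac{\mathrm{Reg}(T;\epsilon\theta)}{\log T}\le b_-+\eta+o(1).$$
Since $\eta$ is arbitrary, the theorem follows. ∎

## C Lower Bound

**Proof of Lemma 2.** Let $R_t$ be the largest conditional expected regret against $x$ that an adversary can cause in rounds $t+1,\dots,T$, given the first $t$ actions and observations. Playing zero losses shows that $R_t\ge0$. Also $R_0\le\mathrm{Reg}_{\rm adv}(T)$. With expectations taken under $\theta$, define
$$D_{t,x}=R_t-\mathbb E_{t-1}R_t,\qquad A_t=R_{t-1}-\mathbb E_{t-1}[R_t+\Delta_{x_t}-\Delta_x].$$

The likelihood ratio of $y_t$ under $\theta+u$ relative to $\theta$ is $1+\sigma_t\langle x_t,u\rangle$. If $\|u\|_{\mathcal X}\le\frac12$, the adversary may play $\theta+u$ in round $t$ and then continue optimally. Hence
$$R_{t-1}\ge\mathbb E_{t-1}\big[\langle x_t-x,\theta+u\rangle+R_t(1+\sigma_t\langle x_t,u\rangle)\big].$$
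Since $\mathbb E_{t-1}[\sigma_tx_t]=0$, maximizing over $u$ gives
$$A_t\ge\tfrac12\big\|\mathbb E_{t-1}[D_{t,x}\sigma_tx_t]-(x-\mathbb E_{t-1}x_t)\big\|_*.$$
Finally, $R_t-R_{t-1}\le\Delta_x+D_{t,x}-A_t$. Summing and using $R_t\ge0$ proves (2). Taking expectations at $t=T$ proves (3). ∎

**Lemma 9.** For every $Q\succ0$ there is $\Gamma\in\mathbb R^{k\times d}$ such that
$$\mathrm{tr}(\Gamma Z^\top)\ge\Phi(Q),\qquad\tfrac12\|\Gamma x\|^2_{Q^{-1}}\le\Delta_x\quad\text{for all }x\in\mathcal X.$$

*Proof.* Maximize $\mathrm{tr}(\Gamma Z^\top)$ under the constraints with right-hand sides $\Delta_x+\delta$, where $\delta>0$. Slater's condition holds at $\Gamma=0$. For positive multipliers $N$,
$$\sup_\Gamma\Big\{\mathrm{tr}(\Gamma Z^\top)-\tfrac12\sum_xN_x\|\Gamma x\|^2_{Q^{-1}}\Big\}=\tfrac12\mathrm{tr}\big(QZH(N)^{-1}Z^\top\big).$$
Restricting to positive multipliers does not change the dual infimum. By strong duality, the maximum is at least $\Phi(Q)$. The constraint sets are compact because $\mathcal X$ spans $\mathbb R^d$, so we may take a limit point as $\delta\to0$. ∎

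**Proof of Theorem 1.** Fix an integer $n\ge2$, a certificate $F$, and $\delta\in(0,1)$. Below, $C$ denotes constants depending only on $\mathcal X,\theta,n$ and $F$. The gaps of the instance $\epsilon\theta$ are $\epsilon\Delta_x$.

*Step 1: normalization.* Let $T=(2n+1)T_0$ and $\tau=2T_0$. For fixed $\epsilon<1$ and all large $T_0$, robustness gives $\mathrm{Reg}_{\rm adv}(T)\le\epsilon^2T_0\Delta_{\min}$. In particular, the expected number of suboptimal pulls is at most $\epsilon T_0$.

Apply Lemma 2 to $\epsilon\theta$ and define
$$s_t=\frac{t-T_0}\tau,\qquad m_t=\frac1{\epsilon\tau}\sum_{i\le t}(D_{i,x})_{x\ne x^*}.$$
By (2), the point $(s_t,m_t)$ is feasible for $T_0\le t\le T$. As $m_t$ has mean zero and its coordinates are bounded below, $\mathbb E\|m_t\|\le C$. By (3) and the bound on suboptimal pulls,
$$\mathbb E_{t-1}\big[(m_t-m_{t-1})\sigma_tx_t^\top\big]=\frac{Z+E_t}{\epsilon\tau},\qquad\text{where }\ \mathbb E\sum_{t\le T}\|E_t\|\le C\epsilon\tau.\tag{7}$$

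*Step 2: an inequality for arbitrary jumps.* Put $G(s,m)=F(s,m)+\delta\sqrt{1+\|m\|^2}$. For $\|m\|\le1/\delta$, the matrix $Q=\nabla^2G(s,m)$ satisfies
$$\nabla^2F(s,m)+(\delta^4/3)I\preceq Q\preceq CI.$$
Let $\beta(\xi)=G(s,m+\xi)-G(s,m)-\langle\nabla G(s,m),\xi\rangle$.

The third derivatives are bounded, so $\beta(\xi)\ge\|\xi\|_Q^2/(2+2\delta)$ on a ball whose radius is uniform over these $(s,m)$. By convexity, $\beta(\xi)\ge r_0\|\xi\|$ outside that ball, for a uniform $r_0>0$. Using Young's inequality inside the ball, we obtain
$$\beta(\xi)\ge\langle p,\xi\rangle-\tfrac{1+\delta}2\|p\|^2_{Q^{-1}}\qquad\text{for all }\xi\text{ and all }\|p\|\le r_0.\tag{8}$$

*Step 3: one round.* Suppose that $T_0<t\le T$ and $\|m_{t-1}\|\le1/\delta$. Let $Q=\nabla^2G(s_t,m_{t-1})$ and take $\Gamma$ from Lemma 9. Its constraints give $\|\Gamma\|\le C$.

Choose $\epsilon\le\delta$ small enough that $\|\epsilon\theta\|_{\mathcal X}\le\frac12$, $\sigma_t^2\le1+\delta$, and $p=\epsilon\sigma_t\Gamma x_t$ always has norm at most $r_0$. This choice does not depend on the algorithm.

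Apply (8) with $\xi=m_t-m_{t-1}$, which has conditional mean zero, and use (7). This gives
$$\mathbb E_{t-1}G(s_t,m_t)-G(s_t,m_{t-1})\ge\frac{\Phi(Q)-C\|E_t\|}\tau-(1+\delta)^2\epsilon^2\,\mathbb E_{t-1}\Delta_{x_t}.$$

For $s\in[s_{t-1},s_t]$, the point $(s,m_{t-1})$ is feasible. Since $\nabla^2F$ is Lipschitz in $s$, we also have $\nabla^2F(s,m_{t-1})\preceq Q$ once $T_0$ is large. The certificate inequality therefore gives
$$G(s_t,m_{t-1})-G(s_{t-1},m_{t-1})\ge-\Phi(Q)/\tau.$$
The terms involving $\Phi(Q)$ cancel when these two bounds are added.

The remaining case $\|m_{t-1}\|>1/\delta$ has probability at most $C\delta$. There, Jensen's inequality and the certificate inequality give $\mathbb E_{t-1}G(s_t,m_t)-G(s_{t-1},m_{t-1})\ge-C/\tau$.

*Step 4: summation.* We have $\mathbb E\,G(n,m_T)\le C\delta$. By Jensen's inequality, $\mathbb E\,G(0,m_{T_0})\ge F(0,0)$. Summing Step 3 over the $n\tau$ rounds yields
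$$(1+\delta)^2\epsilon\,\big(\mathrm{Reg}(T;\epsilon\theta)-\mathrm{Reg}(T_0;\epsilon\theta)\big)\ge F(0,0)-C\delta.$$
Apply this with $T_0=(2n+1)^i$ for all large $i$. Since stochastic regret is nondecreasing,
$$\epsilon\liminf_{T\to\infty}\frac{\mathrm{Reg}(T;\epsilon\theta)}{\log T}\ge\frac{F(0,0)-C\delta}{(1+\delta)^2\log(2n+1)}.$$
By part 3 of Lemma 8, we can choose $n$ and $F$ with $F(0,0)/\log(2n+1)\ge b_+-\eta/2$. Taking $\delta$ small completes the proof. ∎

## D Proof of Theorem 3

### D.1 Part 1

*Lower bound.* Take a safe control on $[0,n]$ and let $\bar N=\mathbb E\int_0^nN_tdt$. Fix $x\ne x^*$ and $\delta>0$. Then
$$G_t=(1+\delta)(1+t)\Delta_x+\langle z_x,U_t\rangle\ge\delta(1+t)\Delta_x.$$
For any $u$ with $\langle z_x,u\rangle=(1+\delta)\Delta_x$, the drift of $\log G_t$ is
$$\frac{\langle z_x,u\rangle}{G_t}-\frac{\|z_x\|^2_{H(N_t)^{-1}}}{2G_t^2}\le\tfrac12\|u\|^2_{H(N_t)}.$$
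Localize, apply Fatou's lemma, and minimize over $u$. This gives
$$\Lambda:=\log\frac{\delta(1+n)}{1+\delta}\le\frac{(1+\delta)^2\Delta_x^2}{2\|z_x\|^2_{H(\bar N)^{-1}}}.$$
For large $n$, the design $(1+\delta)^2\bar N/\Lambda$ is therefore feasible in (1). Letting $n\to\infty$ and then $\delta\to0$ gives $c\le b$.

*Upper bound.* For $x\in S$, put $G_{t,x}=(1+t)\Delta_x+\langle z_x,U_t\rangle$ and use the rate
$$N_{t,x}=\frac1{\Delta_xG_{t,x}}.$$
Give $x^*$ a large fixed multiple of $\sum_{x\in S}N_{t,x}$, and give all other arms rate zero. This is a design because $S\cup\{x^*\}$ spans $\mathbb R^d$.

Every sampled arm satisfies $\|x\|^2_{H(N_t)^{-1}}\le1/N_{t,x}$. For any $\delta\in(0,1)$, we can therefore choose the multiple so that $\|z_x\|^2_{H(N_t)^{-1}}\le(1+\delta)/N_{t,x}$ on $S$. The drift of $\log G_{t,x}$ is then at least $\frac{1-\delta}2\Delta_x^2N_{t,x}$.

The resulting equation has smooth coefficients while all $G_{t,x}$ are positive. Let $t_R$ be the minimum of $n$ and the first time that one of them leaves $[1/R,R]$. Since $\mathbb E\,G_{t_R,x}\le(1+n)\Delta_x$, Jensen's inequality gives
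$$0\le\tfrac{1-\delta}2\Delta_x^2\,\mathbb E\int_0^{t_R}N_{t,x}dt\le\mathbb E\log\frac{G_{t_R,x}}{\Delta_x}\le\log(1+n).$$
These bounds also control $\mathbb E|\log G_{t_R,x}|$ uniformly in $R$, so $\mathbb P(t_R<n)\to0$. The control thus exists on $[0,n]$. It is safe by the assumption on $S$, and it costs at most $(1-\delta)^{-1}\log(1+n)\sum_{x\in S}2/\Delta_x$. ∎

### D.2 Part 2

Lemma 7 gives $b=\mathcal O(\gamma)$. For the converse, fix $\eta>0$. For large $J$, some safe control on $[0,2^J]$ costs at most $(b+\eta)J$. One of the intervals $[2^i,2^{i+1}]$, $0\le i<J$, therefore costs at most $b+\eta$.

After rescaling time, we have a control on $[0,2]$ with $g(U_t)\le3$, such that $\bar N=\mathbb E\int_1^2N_tdt$ costs at most $b+\eta$.

Take $r=\lceil16\log(32d^2)\rceil$ independent copies of this control, and let $W_t$ be the sum of their errors. Then $g(W_t)\le3r$, and the covariance rate of $W$ is $\Sigma_t=\sum_iH(N^{(i)}_t)^{-1}$.

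*Comparison with a deterministic covariance.* For almost every $t\in[1,2]$, the matrix $A_t=\mathbb EH(N_t)+H(\bar N)$ is finite. Define
$$Y_i=\psi\big(A_t^{-1/2}H(N_t^{(i)})A_t^{-1/2}\big),\qquad\psi(h)=\min(1,1/h).$$
Since $\psi(h)\ge(3-h)/4$, we have $0\preceq Y_i\preceq I$ and $\mathbb EY_i\succeq I/2$.

For independent matrices $0\preceq Y_i\preceq I$ with $\mu=\lambda_{\min}(\sum_i\mathbb EY_i)$, the matrix Chernoff bound (Tropp, 2012) states that $\mathbb P(\lambda_{\min}(\sum_iY_i)\le\mu/2)\le de^{-\mu/8}$. Hence, except with probability $1/(32d)$,
$$\Sigma_t\succeq C_t:=\tfrac r4A_t^{-1}.$$

Set $C_t=0$ for $t<1$ and $C=\int_0^2C_tdt$. Operator convexity of the inverse gives $C\succeq\frac r8H(\bar N)^{-1}$. Let $\omega=\mathbb E\,g(C^{1/2}\zeta)$.

*The exceptional times.* With an independent Brownian motion $B'$, define
$$W'_t=\int_0^t\mathbb 1\{\Sigma_s\not\succeq C_s\}\,C_s^{1/2}dB'_s.$$
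Then $W+W'$ has covariance rate at least $C_t$, and $\mathbb E\|W'_2\|^2_{C^{-1}}\le1/32$.

The function $\varphi(t,y)=\mathbb E\,g\big(y+(\int_t^2C_sds)^{1/2}\zeta\big)$ is convex in $y$ and solves the backward heat equation with covariance $C_t$. Thus $\varphi(t,W_t+W_t')$ is a local submartingale. It lies between $0$ and $3r+\omega+\sup_tg(W'_t)$, which is integrable. It follows that
$$\omega\le3r+\mathbb E\,g(W_2').$$

Each suboptimal arm gives $\omega\ge\|z_x\|_C/(\sqrt{2\pi}\Delta_x)$, so $g(u)\le\sqrt{2\pi}\,\omega\|u\|_{C^{-1}}$. Hence $\mathbb E\,g(W'_2)\le\omega/2$ and $\omega\le6r$.

We conclude that $\mathbb E\,g(H(\bar N)^{-1/2}\zeta)\le6\sqrt{8r}$. The design $288r\bar N$ is therefore feasible for $\gamma$, and $\gamma\le288r(b+\eta)$. ∎

### D.3 Part 3

*Upper bound.* Let $N$ be feasible in (1), so that $g(u)^2\le\|u\|^2_{H(N)}/2$. A control is then safe if
$$Y=\frac{\|U_t\|^2_{H(N)}}{2(1+t)^2}$$
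stays below one. For $\delta\in(0,1]$, use
$$N_t=\frac{\lambda N}{1+t},\qquad\lambda=\frac{d/2+1/(1-Y)}{2-\delta}.$$

In the time variable $s=\log(1+t)$, the process $Y$ has drift $-2Y+d/(2\lambda)$ and variance rate $2Y/\lambda$. The drift of the nonnegative process $-\log(1-Y)$ is therefore at most
$$\frac1{1-Y}\Big(-2Y+\frac{d/2+1/(1-Y)}\lambda\Big)=2-\frac\delta{1-Y}.$$
By localization, $Y$ never reaches one, and
$$\mathbb E\int_0^{\log(1+n)}\frac{ds}{1-Y}\le\frac2\delta\log(1+n).$$
Hence $b\le c\,(d/2+2/\delta)/(2-\delta)$. Take $\delta=d^{-1/2}$.

*Lower bound.* Let $\mathcal V$ be a finite set of unit vectors in $\mathbb R^{d-1}$ such that $\|u\|\le\alpha\max_{e\in\mathcal V}\langle e,u\rangle$ for all $u$. Here $\alpha>1$ can be arbitrarily close to one. Take
$$\mathcal X=\{0\}\cup\{(1,e):e\in\mathcal V\},\qquad\theta=(1,0).$$
All positive gaps equal one, and a Kiefer–Wolfowitz design of total mass $2d$ shows that $c\le2d$.

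Take a safe control and write $U_t=(U_t^0,U_t')$. Safety implies $\|U'_t\|\le\alpha(1+t+U^0_t)$. In particular, the local martingale $U^0$ is bounded below, so it is a supermartingale. Put $R_t=\sqrt{1+\|U_t'\|^2}$. At every stopping time bounded by $t$, the expectation of $R$ is at most $\alpha(t+2)$.

The Hessian of $R_t$ as a function of $U_t$ dominates $\Pi/R_t$. Here $\Pi$ is an orthogonal projection of rank $d-2$ that vanishes on the first coordinate. Write $m_t=\mathrm{cost}(N_t)$. Then $\mathrm{tr}(\Pi H(N_t))\le m_t$, and Cauchy–Schwarz gives $\mathrm{tr}(\Pi H(N_t)^{-1})\ge(d-2)^2/m_t$. By Itô's formula and localization,
$$\mathbb E\int_0^t\frac{ds}{R_sm_s}\le\frac{2\alpha(t+2)}{(d-2)^2}.\tag{9}$$

Let $\Lambda=\int_0^ndt/(t+2)$. Hölder's inequality, followed by integration by parts using (9), gives
$$\begin{aligned}\Lambda^3&\le\Big(\mathbb E\int_0^n\frac{dt}{(t+2)R_tm_t}\Big)\Big(\mathbb E\int_0^n\frac{R_t\,dt}{(t+2)^2}\Big)\Big(\mathbb E\int_0^nm_t\,dt\Big)\\&\le\frac{2\alpha(\Lambda+1)}{(d-2)^2}\cdot\alpha\Lambda\cdot\mathbb E\int_0^nm_t\,dt.\end{aligned}$$
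Since $\Lambda\sim\log n$, we obtain $b\ge(d-2)^2/(2\alpha^2)$. This is at least $d^2/2-2d$ when $\alpha$ is close enough to one. ∎
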